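\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\tx}{\tilde{\boldsymbol{x}}}
\newcommand{\tg}{\tilde{\boldsymbol{g}}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Fixed-Gain Distributed Optimization Algorithms Follow the Centralized Gradient Flow for All Time}
\author{Claude}
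\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how distributed optimization algorithms with constant gains behave when the private costs are smooth and just convex. We consider every linear time-invariant algorithm, in continuous or discrete time, whose equilibria are the optimal consensus points and that passes a Zames--Falb stability test. We show that each agent follows the centralized gradient flow over the entire infinite horizon, with an error of at most a constant times the initial residual. Consequently, the last iterate of each agent has objective error $o(1/t)$, and for each individual cost the algorithm and the flow have the same local polynomial rate and the same leading constant. Moreover, each agent travels a finite total distance. The class contains the second-order algorithm of Yi, Yao, Yang, George, and Johansson for all of its admissible gains, with continuous or fully distributed event-triggered communication, which settles the question of its speed for convex costs. It also contains EXTRA, NIDS, push--pull, and the heavy-ball method.
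\end{abstract}

\section{INTRODUCTION}

In distributed optimization, a group of agents minimizes a sum of private costs by exchanging information with neighbors. Many of the standard algorithms reach the exact minimizer with constant gains. Examples are the proportional-integral dynamics of \cite{wang,kia} and the iterations EXTRA \cite{extra}, NIDS \cite{nids}, gradient tracking \cite{qu}, and push--pull \cite{pushpull}. In \cite{yi}, the authors give such an algorithm for double integrators, with gains that depend on neither the graph nor the costs, and add event-triggered communication. They prove exponential convergence under restricted strong convexity and leave open the speed for costs that are just convex.

All of these algorithms are meant to imitate a gradient method run on the global objective. However, without strong convexity there is no contraction that removes the errors caused by disagreement and inertia, and it is unclear whether these errors accumulate. The classical $O(1/t)$ results concern squared optimality residuals \cite{extra,nids} or running averages \cite{qu}. In \cite{putam}, the authors derive non-ergodic rates for proximal EXTRA from the theory of averaged operators. For a single agent, the heavy-ball method has rate $O(1/t)$ on average \cite{ghadimi} and, for coercive costs, at the last iterate \cite{sun}. In \cite{olshevsky}, the author obtains an asymptotically network-independent bound by using vanishing step sizes. These results are worst-case bounds. They do not say where the agents go, or how fast they converge on a given cost.

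There are fewer results on the trajectories themselves. In \cite{kovachki}, the authors compare momentum methods with the gradient flow on bounded time intervals. In \cite{orvieto}, the authors compare algorithms with their differential equations on unbounded intervals, using strong convexity or hyperbolicity. For convex costs, an estimate that is uniform in time is known for the proximal point method \cite{nsv,ags}, whose steps are nonexpansive. Convex gradient flow and gradient descent are also known to have finite length \cite{manselli,daniilidis,gupta}, whereas the Nesterov flow can have infinite length \cite{ryu}. The finite-length proofs require the curve to be self-contracted, and inertia or disagreement destroys this property.

In this paper, we prove that the errors do not accumulate. Theorem~\ref{th:track} bounds the distance between each agent and the centralized gradient flow, for all time, by a constant times the initial residual. The constant does not depend on the dimension, and no growth condition is needed. Theorem~\ref{th:speed} then identifies the convergence speed with that of the flow, cost by cost and from both sides. Theorem~\ref{th:length} shows that the trajectories have finite length. To our knowledge, this is new for general smooth convex potentials even for the single heavy ball with friction \cite{attouch}. Theorem~\ref{th:event} applies these results to the algorithm of \cite{yi}.

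We describe algorithms as feedback systems and use Zames--Falb multipliers \cite{zames}, following \cite{lessard,fazlyab,sundararajan}. Such multipliers compare a trajectory with an equilibrium, and they fail in general to compare two trajectories \cite{kulkarni}. Our main tool, Lemma~\ref{le:inc}, shows that they remain valid, up to errors that can be absorbed, when one of the two trajectories is a convex gradient flow.

Section~\ref{sec:pre} defines the class of algorithms, and Section~\ref{sec:main} states the general results. Section~\ref{sec:event} treats second-order agents with event-triggered communication. Section~\ref{sec:ex} gives further examples, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\noindent{\bf Notations}: $\|\cdot\|$ is the Euclidean or induced norm, $\one\in\R^n$ is the all-ones vector, $J=\one\one^\top/n$, and $\He X=(X+X^*)/2$. Matrices act blockwise on stacked vectors with blocks in $\R^p$, so $\one a$ means $\one\otimes a$. The mean of the blocks of $\bx$ is $\bar x$. We treat two time sets together:
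\[
\begin{array}{llll}
\T=[0,\infty), & \partial\xi=\dot\xi, & \hat\partial(\omega)=\jj\omega, & \iota=0;\\
\T=\{0,1,2,\dots\}, & \partial\xi(t)=\xi(t+1)-\xi(t), & \hat\partial(\omega)=e^{\jj\omega}-1, & \iota=1.
\end{array}
\]
The integral $\int_s^t$ is over $[s,t)$, with Lebesgue or counting measure, respectively.

\section{PRELIMINARIES}\label{sec:pre}

In this section, we specify the costs and the algorithms.

\subsection{Problem Formulation}

Agent $i\in\{1,\dots,n\}$ has a position $x_i(t)\in\R^p$ and a private cost $f_i:\R^p\to\R$. Write
\[
f(\bx)=\sum_if_i(x_i),\qquad F(a)=\frac1n\sum_if_i(a),\qquad F^*=\inf F,
\]
and let $X^*$ be the set of minimizers of $F$. Let $D_i(a,a')=f_i(a)-f_i(a')-\ip{\nabla f_i(a')}{a-a'}$.

\begin{assumption}[Convex and smooth]\label{as:cost}
Each $f_i$ is convex and continuously differentiable. There are $M>0$ and a set $\Omega$ containing all $x_i(t)$ such that
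\begin{equation}\label{eq:smooth}
\|\nabla f_i(a)-\nabla f_i(a')\|^2\le2MD_i(a,a'),\qquad a,a'\in\Omega .
\end{equation}
The set $\Omega$ is either $\R^p$ or a closed ball centered at a point of $X^*$.
\end{assumption}

For $\Omega=\R^p$, \eqref{eq:smooth} says that $\nabla f_i$ is $M$-Lipschitz. Balls allow us to treat locally Lipschitz gradients. Adding \eqref{eq:smooth} to its counterpart with $a,a'$ exchanged gives
\begin{equation}\label{eq:coco}
\tfrac1M\|\nabla f_i(a)-\nabla f_i(a')\|^2\le D_i(a,a')+D_i(a',a)=\ip{\nabla f_i(a)-\nabla f_i(a')}{a-a'}.
\end{equation}

The \emph{centralized gradient flow} $S_\tau a_0$ is the solution of $da/d\tau=-\nabla F(a)$ with $a(0)=a_0$. We use the following standard facts \cite{ags,peypouquet}. Each $S_\tau$ is nonexpansive and fixes $X^*$, so it preserves $\Omega$. The function $\|\nabla F(S_\tau a_0)\|$ is nonincreasing in $\tau$. If $X^*\neq\emptyset$, then $S_\tau a_0$ converges to a point of $X^*$ and
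\begin{equation}\label{eq:flowrate}
F(S_\tau a_0)-F^*\le\dist(a_0,X^*)^2/(2\tau).
\end{equation}

\subsection{Fixed-Gain Algorithms}

Let $\xi(t)\in(\R^p)^N$ collect the states of all agents. We consider
\begin{equation}\label{eq:alg}
\partial\xi=A\xi+B\nabla f(\bx)+d,\qquad\bx=C\xi,\qquad t\in\T,
\end{equation}
where $A\in\R^{N\times N}$, $B\in\R^{N\times n}$, and $C\in\R^{n\times N}$ encode the graph and the gains. The square-integrable signal $d$ represents communication errors and is zero for exact communication.

\begin{assumption}[Exact]\label{as:exact}
Zero is an algebraically simple eigenvalue of $A$. Every other eigenvalue $\lambda$ satisfies $\re\lambda<0$ if $\iota=0$, and $|1+\lambda|<1$ if $\iota=1$. There are $q,\ell\in\R^N$ and $c>0$ with
\[
Aq=0,\quad\ell^\top A=0,\quad\ell^\top q=1,\quad Cq=\one,\quad\ell^\top B=-\tfrac cn\one^\top,\quad\ell^\top d(t)\equiv0 .
\]
Finally, $A\xi+Bg=0$ with $\xi\in\R^N$ and $g\in\R^n$ implies $C\xi\in\operatorname{span}\{\one\}$.
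\end{assumption}

Thus the agents agree at every equilibrium, and their gradients sum to zero there. We call $c$ the \emph{effective gain}. Let $G(\omega)=-C(\hat\partial(\omega)I-A)^{-1}B$.

\begin{assumption}[Zames--Falb test]\label{as:zf}
There are $\varepsilon_0>0$, finitely many delays $r_1,r_2,\ldots\in\T$, and weights $\mu_1,\mu_2,\ldots\ge0$ with $\mu_0:=1-\sum_{k\ge1}\mu_k>0$, such that $Z(\omega)=1-\sum_{k\ge1}\mu_ke^{-\jj\omega r_k}$ satisfies
\begin{equation}\label{eq:zf}
\He\big[Z(\omega)\big(G(\omega)+I/M\big)\big]\ge\varepsilon_0I\qquad\text{whenever }\hat\partial(\omega)\ne0 .
\end{equation}
\end{assumption}

\begin{remark}\label{re:small}
Under Assumption~\ref{as:exact}, $G=cJ/\hat\partial+G_0$ with $G_0$ stable. Since $\re(1/\hat\partial)=-\iota/2$, the matrix $\He G$ is bounded. Hence every exact algorithm passes the test with $Z=1$ once $B$ is multiplied by a small enough step size. Our results do not otherwise require small steps.
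\end{remark}

We measure the residual and the remaining communication error by
\[
\sigma(t)=\|A\xi(t)+B\nabla f(\bx(t))\|,\qquad\delta(t)=\Big(\int_t^\infty\|d\|^2\Big)^{1/2},\qquad\rho(t)=\sigma(t)+\delta(t).
\]
With exact communication, $\rho=\|\partial\xi\|$ is the speed of the state.

\section{TRACKING, SPEED, AND LENGTH}\label{sec:main}

In this section, we first compare \eqref{eq:alg} with the centralized flow and then draw two consequences.

\begin{theorem}\label{th:track}
Suppose that Assumptions~\ref{as:cost}--\ref{as:zf} hold. There is a constant $K$, depending only on $A,B,C,M,Z,\varepsilon_0$, such that for every agent $i$ and all $s\le t$ in $\T$,
\begin{align}
\|x_i(t)-S_{c(t-s)}\bar x(s)\|&\le K\rho(s),\label{eq:track}\\
\rho(t)&\le K\rho(s),\label{eq:mono}\\
\int_s^t\sigma^2&\le K\rho(s)^2+K\min\big\{\rho(s)\|\bar x(t)-\bar x(s)\|,\ F(\bar x(s))-F^*\big\}.\label{eq:energy}
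\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:track}.
\end{proof}

\begin{remark}
The bound \eqref{eq:track} involves neither the horizon, the dimension $p$, nor the distance to $X^*$, which can be arbitrarily large compared with $\rho(s)$. If $\Omega=\R^p$, a minimizer need not exist. If there are many minimizers, \eqref{eq:track} locates the one that the network selects to within $K\rho(0)$.
\end{remark}

For $x^*\in X^*$ and $k>0$, define the local rate constant of the flow by
\[
\Phi_\varepsilon(\tau)=\sup_{\|a-x^*\|\le\varepsilon}F(S_\tau a)-F^*,\qquad
\Gamma_k(x^*)=\lim_{\varepsilon\downarrow0}\limsup_{\tau\to\infty}\tau^k\Phi_\varepsilon(\tau)\in[0,\infty].
\]
It depends on the global objective alone. The error of the worst agent is $\mathcal E(t)=\max_iF(x_i(t))-F^*$.

\begin{theorem}\label{th:speed}
Suppose that Assumptions~\ref{as:cost}--\ref{as:zf} hold, $X^*\ne\emptyset$, and $\delta(t)\le\delta_0/(1+t)$. Let $R=\dist(\bar x(0),X^*)+\sigma(0)+\delta_0$.

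(i) All agents converge to one point $x^\infty\in X^*$, and $\mathcal E(t)=o(1/t)$. With $K$ depending on the same data as in Theorem~\ref{th:track},
\[
\mathcal E(t)\le KR^2/t,\qquad\sigma(t)+\|x_i(t)-\bar x(t)\|\le KR/t,\qquad t\ge1 .
\]

(ii) If $k>0$ and $\delta(t)^2=o(t^{-k})$, then $\limsup_{t\to\infty}(ct)^k\mathcal E(t)\le\Gamma_k(x^\infty)$.

(iii) Let $\Omega=\R^p$ and $d=0$. For $x^*\in X^*$, let $\xi^*$ be the equilibrium with $C\xi^*=\one x^*$, and let $\Psi_\varepsilon(t)$ be the supremum of $\mathcal E(t)$ over $\|\xi(0)-\xi^*\|\le\varepsilon$. Then, for every $k>0$,
\begin{equation}\label{eq:equal}
\lim_{\varepsilon\downarrow0}\limsup_{t\to\infty}(ct)^k\Psi_\varepsilon(t)=\Gamma_k(x^*).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:speed}.
\end{proof}

\begin{remark}\label{re:sharp}
By \eqref{eq:equal}, the graph and the gains affect the leading term only through $c$, and the way $F$ is split among the agents does not affect it at all. For example, let $p=1$ and $F(a)=|a|^m/m$ near zero, with $m>2$. Solving the flow gives $\Gamma_k(0)=(m-2)^{-k}/m$ for $k=m/(m-2)$. This exponent tends to $1$ as $m\to\infty$. Hence no algorithm in the class admits a guarantee $O(t^{-k})$ with $k>1$ for all smooth convex costs, even locally and with a cost-dependent constant.
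\end{remark}

A speed of order $1/t$ does not imply finite length. The next result needs an additional geometric argument.

\begin{theorem}\label{th:length}
Suppose that Assumptions~\ref{as:cost}--\ref{as:zf} hold and $X^*\neq\emptyset$. Then
\[
\int_0^\infty\|\partial\xi\|\le K_p\Big(\dist(\bar x(0),X^*)+\rho(0)+\int_0^\infty\delta\Big),
\]
where $K_p$ depends only on $p$ and the data in Theorem~\ref{th:track}.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:length}.
\end{proof}

\begin{remark}
No Kurdyka--{\L}ojasiewicz inequality is assumed. Some dependence on $p$ is unavoidable already for gradient descent \cite{gupta}.
\end{remark}

\section{SECOND-ORDER AGENTS WITH EVENT-TRIGGERED COMMUNICATION}\label{sec:event}

Let $L$ be the Laplacian of a weighted undirected graph, let $\hat x_i$ be the position last broadcast by agent $i$, and let $\be=\hat{\bx}-\bx$. With gains $\alpha,\beta,\gamma,\theta>0$, the algorithm of \cite{yi} is
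\begin{equation}\label{eq:second}
\dot{\bx}=\by,\qquad\dot{\by}=-\gamma\by-\alpha\beta L\hat{\bx}-\theta\bv-\alpha\nabla f(\bx),\qquad\dot{\bv}=\beta L\hat{\bx},\qquad\textstyle\sum_iv_i(0)=0 .
\end{equation}
Continuous communication means $\be=0$. Under event-triggered communication, agent $i$ broadcasts at $t=0$ and whenever $\|e_i(t)\|$ reaches a continuous threshold $h_i(t)$. The threshold may depend on the agent's past. We require only that
\begin{equation}\label{eq:thr}
\underline h(t)\le h_i(t)\le h_0(1+t)^{-\nu}
\end{equation}
for some positive continuous function $\underline h$, some $h_0>0$, and some $\nu>3/2$.

\begin{theorem}\label{th:event}
Suppose that each $f_i$ is convex with a locally Lipschitz gradient, $X^*\ne\emptyset$, the graph is connected, and $\theta<\alpha\gamma$. Let the agents run \eqref{eq:second} with continuous communication or with thresholds satisfying \eqref{eq:thr}. Then the solution is bounded and free of Zeno behavior. Assumptions~\ref{as:cost}--\ref{as:zf} hold with $c=\alpha/\gamma$, and $\delta(t)=O(t^{1/2-\nu})$. In particular, \eqref{eq:track} holds, the agents converge to a common minimizer, and
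\[
F(x_i(t))-F^*=o(1/t),\qquad\int_0^\infty\big(\|\dot x_i\|+\|\ddot x_i\|\big)\,dt<\infty .
\]
If the gradients are globally Lipschitz, one can take $\Omega=\R^p$, so \eqref{eq:equal} holds under continuous communication.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:event}.
\end{proof}

\begin{remark}
Together with Remark~\ref{re:sharp}, this answers the question in \cite{yi}. The rate is $o(1/t)$ and its exponent is sharp, so the second-order dynamics do not give $O(1/t^2)$. Since $\ddot x_i$ is the control input, each agent also spends a finite total control effort. For locally Lipschitz gradients, $M$ and therefore $K$ may depend on the initial state.
\end{remark}

\begin{remark}
When its neighbor-dependent term is switched off, the dynamic law of \cite{yi} uses no global parameter and has the form $h_i^2=\chi_i/\kappa_i$, $\dot\chi_i=-\phi_i\chi_i-\delta_i\|e_i\|^2$, with constants $\kappa_i,\phi_i,\chi_i(0)>0$ and $\delta_i\ge0$. Then $e^{-(\phi_i+\delta_i/\kappa_i)t}\le\chi_i(t)/\chi_i(0)\le e^{-\phi_it}$. Hence \eqref{eq:thr} holds, and Theorem~\ref{th:speed}(ii) applies for every $k$.
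\end{remark}

\section{EXAMPLES}\label{sec:ex}

In this section, we verify Assumptions~\ref{as:exact} and \ref{as:zf} for several discrete-time methods. A superscript $+$ denotes the next iterate, $\alpha>0$ is the step size, and $z=e^{\jj\omega}$.

We first consider EXTRA and NIDS. Let $W$ be symmetric with $W\one=\one$ and with its other eigenvalues in $(0,1)$. Both methods can be written as
\[
\bx^+=(2W-I)\bx-\bv-\alpha H\nabla f(\bx),\qquad\bv^+=\bv+(I-W)\bx,
\]
on the subspace $\sum_iv_i=0$. The choice $H=I$ gives EXTRA with mixing matrices $2W-I$ and $W$, and $H=W$ gives NIDS. An eigenvalue $w<1$ of $W$ contributes the roots of $z^2-2wz+w$, which have modulus $\sqrt w$. So Assumption~\ref{as:exact} holds with $\ell^\top\xi=\bar x$ and $c=\alpha$. The matrix $G$ is normal, with eigenvalues $\alpha g_w$ for NIDS and $\alpha g_w/w$ for EXTRA, where
\[
g_w=\frac{w(z-1)}{z^2-2wz+w},\qquad1+g_w=\frac{z(z-w)}{z^2-2wz+w}.
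\]
Since $|z-w|^2=(1-w)^2+w|z-1|^2$, we have $|g_w|\le|1+g_w|$, that is, $\re g_w\ge-1/2$. Thus $Z=1$ works for NIDS if $\alpha<2/M$, and for EXTRA if $\alpha<2\lambda_{\min}(W)/M$. These are the step-size ranges of \cite{nids,extra}.

We then consider push--pull on a directed graph. Let $W_1$ be row stochastic and $W_2$ column stochastic, both primitive, with probability vectors $\pi_1^\top W_1=\pi_1^\top$ and $W_2\pi_2=\pi_2$. On $\sum_iv_i=0$, the method is
\[
\bx^+=W_1\bx-\alpha(\bv+\nabla f(\bx)),\qquad\bv^+=W_2\bv+(W_2-I)\nabla f(\bx).
\]
Gradient tracking is the case $W_1=W_2$. The matrix $A$ is block triangular, and Assumption~\ref{as:exact} holds with $\ell^\top\xi=\pi_1^\top(\bx-\alpha(I-W_2)^{-1}\bv)$ and $c=\alpha n\pi_1^\top\pi_2$, where the inverse is taken on $\one^\perp$. Since $G$ is proportional to $\alpha$, Remark~\ref{re:small} gives Assumption~\ref{as:zf} for all small $\alpha$.

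Finally, consider the heavy-ball method $y^+=\beta y-\alpha\nabla F(x)$, $x^+=x+y^+$, with $n=1$ and $0\le\beta<1$. Here $c=\alpha/(1-\beta)$ and $G=\alpha z/((z-1)(z-\beta))$. For $Z=1-\beta/z$ we have $\re(ZG)=-\alpha/2$ and $\re Z\ge1-\beta$. So the test holds on the range $\alpha<2(1-\beta)/M$ of \cite{ghadimi}.

\section{CONCLUSION}\label{sec:con}

In this paper, we showed that exact fixed-gain algorithms that pass a Zames--Falb test follow the centralized gradient flow for all time on smooth convex problems. They inherit its polynomial rates, its leading constants, and its finite length. We have not estimated how the tracking constant grows with the network, and we do not claim that the test is necessary. Both questions remain open, as does the case of costs whose gradients are not locally Lipschitz.

\appendices

\section{Useful Lemmas}

Let $\T^\pm$ be $\R$ or $\mathbb Z$, according to $\T$. Integrals without limits and the $L^2$ norm $\|\cdot\|_2$ are taken over $\T^\pm$, unless stated otherwise. For $r\in\T^\pm$, put $\Delta_r\varphi(t)=\varphi(t+r)-\varphi(t)$. The multiplier acts on signals by $(Z\varphi)(t)=\varphi(t)-\sum_{k\ge1}\mu_k\varphi(t-r_k)$. The symbol $\lesssim$ hides constants that depend only on the data in Theorem~\ref{th:track} and on a bound for the shifts involved. The value of $K$ may change from line to line.

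The first lemma shows that the differences of the gradients along a centralized trajectory are controlled in $L^2$ by the initial gradient alone.

\begin{lemma}\label{le:ref}
Let Assumption~\ref{as:cost} hold, $a_0\in\Omega$, and $\rho_0=\|\nabla F(a_0)\|$. Define $a(t)=a_0$ for $t\le0$ and
\[
\partial a(t)=-c\nabla F(a(t+\iota)),\quad t\ge0,\qquad\bg(t)=\nabla f(\one a(t)).
\]
For $t\ge0$ we have $a(t)\in\Omega$, $\|\nabla F(a(t))\|\le\rho_0$, and $\|a(t)-S_{ct}a_0\|\le c\rho_0$. Moreover,
\begin{gather}
\sum_i\int\ip{\Delta_rg_i}{\Delta_ra}\lesssim\rho_0^2,\label{eq:r1}\\
\|\Delta_r\bg\|_2+\|\Delta_{r'}\Delta_ra\|_2+\Big(\int_0^\infty\|\Delta_1a+c\nabla F(a)\|^2\Big)^{1/2}\lesssim\rho_0,\label{eq:r2}\\
c\int_0^t\|\nabla F(a)\|^2\le c\rho_0^2+F(a_0)-F(a(t)).\label{eq:r3}
\end{gather}
\end{lemma}

\begin{proof}
If $\iota=0$, then $a(t)=S_{ct}a_0$. If $\iota=1$, then $a$ is the proximal point sequence. Its steps are nonexpansive, fix $X^*$, and do not increase $\|\nabla F\|$, and it satisfies $\|a(t)-S_{ct}a_0\|\le c\rho_0/\sqrt2$ for all $t\ge0$ \cite{nsv}, \cite[Theorem~4.0.4]{ags}. This gives the first three claims, and also $\|\Delta_ra\|\le c|r|\rho_0$.

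For \eqref{eq:r1}, a time shift reduces to $r>0$. The sum of the integrands is $n\varphi$, where $\varphi=\ip{\Delta_r\nabla F(a)}{\Delta_ra}$. We have $0\le\varphi\le2cr\rho_0^2$, and $\varphi(t)=0$ for $t\le-r$. For $t\ge0$,
\[
\partial\|\Delta_ra\|^2(t)\le-2c\varphi(t+\iota).
\]
In discrete time this follows by squaring $\Delta_ra(t)=\Delta_ra(t+1)+c\Delta_r\nabla F(a)(t+1)$. Hence $\int\varphi\le2cr(r+1)\rho_0^2+cr^2\rho_0^2/2$.

The bound on $\Delta_r\bg$ follows from \eqref{eq:r1} and \eqref{eq:coco}. The signal $\partial\Delta_ra$ is bounded by $2c\rho_0$, vanishes for $t<-|r|$, and equals $-c\Delta_r\nabla F(a)(t+\iota)$ for $t\ge|r|$. Therefore $\|\Delta_{r'}\Delta_ra\|_2\le|r'|\,\|\partial\Delta_ra\|_2\lesssim\rho_0$. For $t\ge0$, the signal $\Delta_1a+c\nabla F(a)$ equals $-c\int_0^1\Delta_r\nabla F(a)\,dr$ if $\iota=0$, and $-c\Delta_1\nabla F(a)$ if $\iota=1$. This proves \eqref{eq:r2}. Finally, $\partial[F(a)](t)\le-c\|\nabla F(a(t+\iota))\|^2$ gives \eqref{eq:r3}.
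\end{proof}

The next lemma is the incremental Zames--Falb inequality.

\begin{lemma}\label{le:inc}
In the setting of Lemma~\ref{le:ref}, let $\bz:\T^\pm\to\Omega^n$ be measurable, locally bounded, and equal to $\one a$ outside a bounded interval. Put
\[
\tx=\bz-\one a,\qquad\tg=\nabla f(\bz)-\bg,\qquad\psi=\tx-\tg/M,\qquad Q=\int\ip{\tg}{\tx}.
\]
Suppose that $Y\ge\rho_0+\|\tg\|_2$ and $\|\Delta_r\tx\|_2\le(1+|r|)Y$ for all $r$. For every $\varepsilon>0$ and $r\in\T^\pm$ there is $K'$, depending only on $\varepsilon,r,c,n,M$, such that
\begin{gather}
\sum_i\Big|\int\ip{\tilde g_i}{\Delta_ra}\Big|+\sum_i\Big|\int\ip{\Delta_rg_i}{\tilde x_i}\Big|\le\varepsilon Q+K'\rho_0Y,\label{eq:orth}\\
\int\ip{\tg(t)}{\psi(t)-\psi(t-r)}\ge-\varepsilon Q-K'\rho_0Y.\label{eq:inc}
\end{gather}
\end{lemma}

\begin{proof}
Any three points satisfy
\[
\ip{\nabla f_i(a_2)-\nabla f_i(a_1)}{a_3-a_1}=D_i(a_3,a_1)+D_i(a_1,a_2)-D_i(a_3,a_2)\le D_i(a_3,a_1)+D_i(a_1,a_2).
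\]
Take $a_1=a(t)$, and let $a_2,a_3$ be $z_i(t)$ and $a(t+r')$ in either order. By \eqref{eq:coco} and \eqref{eq:r1}, the divergences between $a(t)$ and $a(t+r')$ have integrals $\lesssim\rho_0^2$. Hence
\begin{equation}\label{eq:three}
\int\ip{\tilde g_i}{\Delta_{r'}a}\le\int D_i(a,z_i)+K'\rho_0^2,\qquad
\int\ip{\Delta_{r'}g_i}{\tilde x_i}\le\int D_i(z_i,a)+K'\rho_0^2 .
\end{equation}
The integrals on the right do not depend on $r'$, while those on the left are almost linear in $r'$. To use this, take $r'=\pm mr$ for an integer $m\ge1/\varepsilon$. The operator $\Delta_{\pm mr}\mp m\Delta_r$ is a signed sum of at most $m$ operators $\Delta_{jr}\Delta_r$ with $|j|\le m$. By \eqref{eq:r2},
\[
\Big|\int\ip{\tilde g_i}{\Delta_{jr}\Delta_ra}\Big|\le K'\rho_0Y,\qquad
\Big|\int\ip{\Delta_{jr}\Delta_rg_i}{\tilde x_i}\Big|=\Big|\int\ip{\Delta_rg_i}{\Delta_{-jr}\tilde x_i}\Big|\le K'\rho_0Y.
\]
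Using \eqref{eq:three} with both signs, we obtain
\[
m\Big|\int\ip{\tilde g_i}{\Delta_ra}\Big|+m\Big|\int\ip{\Delta_rg_i}{\tilde x_i}\Big|\le\int\big(D_i(a,z_i)+D_i(z_i,a)\big)+K'\rho_0Y.
\]
Summing over $i$ and dividing by $m$ gives \eqref{eq:orth}.

Now let $D=\sum_iD_i$ act on stacked vectors, and let a prime on a signal denote its value at $t-r$. Expanding the definitions gives
\[
D(\bz',\one a')-D(\bz,\one a)=\ip{\tg}{\tx'-\tx}+\ip{\tg}{\one(a'-a)}+\ip{\bg-\bg'}{\tx'}+D(\bz',\bz)-D(\one a',\one a).
\]
The left side integrates to zero, so
\[
\int\ip{\tg}{\tx-\tx'}=\int\ip{\tg}{\one\Delta_{-r}a}+\int\ip{\Delta_r\bg}{\tx}+\int D(\bz',\bz)-\int D(\one a',\one a).
\]
Bound the first two terms on the right by \eqref{eq:orth} with $\varepsilon/2$, and the last term by \eqref{eq:r1}. For the third term, \eqref{eq:smooth} and \eqref{eq:r2} give
\[
\int D(\bz',\bz)\ge\frac{\|\tg'-\tg+\Delta_{-r}\bg\|_2^2}{2M}\ge\frac{\|\tg'-\tg\|_2^2}{2M}-K'\rho_0Y=\frac1M\int\ip{\tg}{\tg-\tg'}-K'\rho_0Y.
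\]
This proves \eqref{eq:inc}.
\end{proof}

The third lemma expresses Assumption~\ref{as:zf} in the time domain. Let $P=I-q\ell^\top$, so that $A=AP=PA$.

\begin{lemma}\label{le:lin}
Let Assumptions~\ref{as:exact} and \ref{as:zf} hold. Suppose that $\partial\zeta=A\zeta+B\bu+d_1$ on $[0,T)$, with $\ell^\top d_1=0$. In $L^2$ norms and under $Z$, regard all signals as zero outside $[0,T)$. Put $\rho_1=\|\zeta(0)\|+\|d_1\|_2$ and $w=\ell^\top(\zeta(T)-\zeta(0))$. Then
\begin{gather}
\|P\zeta(T)\|+\|P\zeta\|_2\lesssim\rho_1+\|\bu\|_2,\label{eq:l1}\\
\int_0^T\ip{\bu}{Z(C\zeta-\bu/M)}\le-\varepsilon_0\|\bu\|_2^2-\frac{\mu_0n}{2c}\|w\|^2+K\rho_1(\|\bu\|_2+\|w\|).\label{eq:l2}
\end{gather}
\end{lemma}

\begin{proof}
The linear dynamics are exponentially stable on the range of $P$, which gives \eqref{eq:l1}. Also $w=-c\int_0^T\bar u$, and on $[0,T)$,
\[
C\zeta=\one\ell^\top\zeta(0)+\varphi-G\bu,\qquad\|\varphi\|_2\lesssim\rho_1,
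\]
where $G\bu$ is the causal response from the zero state. After the largest delay, $Z$ multiplies the constant term by $\mu_0$. Hence the first two terms contribute at most $K\rho_1(\|\bu\|_2+\|w\|)$ to the integral.

Write $ZG=\mu_0cJ/\hat\partial+H$. Then $H=cJ(Z-\mu_0)/\hat\partial+ZG_0$ has a causal integrable impulse response, because $(1-e^{-\jj\omega r_k})/\hat\partial$ integrates over a finite window. Since $\re(1/\hat\partial)=-\iota/2$, \eqref{eq:zf} and Parseval's identity give
\[
\int_0^T\ip{\bu}{H\bu+Z\bu/M}\ge\varepsilon_0\|\bu\|_2^2+\tfrac\iota2\mu_0c\|J\bu\|_2^2 .
\]
The integrator contributes
\[
\mu_0c\int_0^T\Big\langle\bu(t),\int_0^tJ\bu\Big\rangle=\frac{\mu_0n}{2c}\|w\|^2-\tfrac\iota2\mu_0c\|J\bu\|_2^2 .
\]
Adding the last two relations proves \eqref{eq:l2}.
\end{proof}

The last lemma is the mean-width argument of \cite{manselli,daniilidis}. We record it as the existence of a Lipschitz potential, because we will restart the flow many times.

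\begin{lemma}\label{le:width}
If $X^*\neq\emptyset$, there is a $1$-Lipschitz function $V:\R^p\to\R$ such that $0\le V(a)\le\dist(a,X^*)$ and
\[
\|S_\tau a-a\|\le\kappa_p\big(V(a)-V(S_\tau a)\big),\qquad\tau\ge0,
\]
where $\kappa_p$ depends only on $p$.
\end{lemma}

\begin{proof}
Let $V(a)$ be the average of $\sup_{\tau\ge0}\ip{\eta}{S_\tau a}$ over unit vectors $\eta$. Since $S_\tau$ is nonexpansive, $V$ is $1$-Lipschitz. Since $\ip{\eta}{a}$ has average zero, $V\ge0$ and $V=0$ on $X^*$.

Write $a(\tau)=S_\tau a$. For $\tau\le\tau_2$, convexity gives $\frac{d}{d\tau}\frac12\|a(\tau)-a(\tau_2)\|^2\le F(a(\tau_2))-F(a(\tau))\le0$. So for $\tau\le\tau_1\le\tau_2$ we have $\|a(\tau_1)-a(\tau_2)\|\le\|a(\tau)-a(\tau_2)\|$, and therefore
\[
\ip{a(\tau_1)-a(\tau)}{a(\tau_2)-a(\tau)}\ge0 .
\]
Fix $\tau>0$ with $\dot a(\tau)\ne0$. Let $\mathcal N$ be the closure of the set of unit vectors pointing from $a(\tau)$ to later points of the curve. It contains $\dot a(\tau)/\|\dot a(\tau)\|$, and its elements have nonnegative inner products. The point $\eta_0$ of least norm in its convex hull is a convex combination of $p+1$ elements, so $\|\eta_0\|^2\ge1/(p+1)$. Also $\ip{\eta_0}{u}\ge\|\eta_0\|^2$ for all $u\in\mathcal N$.

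Put $\kappa=1/(2\sqrt{p+1})$. Every unit vector $\eta$ within distance $\kappa$ of $-\eta_0/\|\eta_0\|$ satisfies $\ip{\eta}{u}\le-\kappa$ on $\mathcal N$. These vectors form a cap whose measure is positive and depends only on $p$.

For every $\eta$, the function $h_\eta(\tau)=\sup_{\tau'\ge\tau}\ip{\eta}{a(\tau')}$ is Lipschitz, nonincreasing, and at least $\ip{\eta}{a(\tau)}$. For $\eta$ in the cap, equality holds at the chosen $\tau$. So $\dot h_\eta(\tau)=\ip{\eta}{\dot a(\tau)}\le-\kappa\|\dot a(\tau)\|$ whenever this derivative exists. The average of $h_\eta(\tau)$ is $V(a(\tau))$. Integrating over $\tau$ and $\eta$ bounds the length of the arc, and hence its chord, as claimed.
\end{proof}

\section{Proof of Theorem~\ref{th:track}}\label{ap:track}

By time invariance, take $s=0$ and write $\rho=\rho(0)$. Let $a$ and $\bg$ be as in Lemma~\ref{le:ref} with $a_0=\bar x(0)$. Put $\tx=\bx-\one a$ and $\tg=\nabla f(\bx)-\bg$. Here $O(\cdot)$ has the same meaning as $\lesssim$, and a signal is called \emph{small} if its $L^2$ norm on $\T$ is $O(\rho)$. We proceed in three steps.

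(i) In this step, we derive the error system.

The range of $A$ is $\ell^\perp$, so there is $E\in\R^{N\times n}$ with
\begin{equation}\label{eq:E}
AE+B=-\tfrac cnq\one^\top .
\end{equation}
By adding multiples of $q$ to its columns, we may assume $\one^\top CE=0$. For $g\perp\one$, Assumption~\ref{as:exact} then gives $CEg=0$. Hence $CE=b\one^\top/n$ for some $b\in\R^n$ with $\one^\top b=0$.

Let $\bg_0=\nabla f(\bx(0))$. Applying $\ell^\top$ to $A\xi(0)+B\bg_0=O(\rho)$ gives $\bar g_0=O(\rho)$. Then $A(\xi(0)-E\bg_0)=O(\rho)$ by \eqref{eq:E}. So $\xi(0)=qa_1+E\bg_0+O(\rho)$ for some $a_1\in\R^p$, and $\bx(0)=\one a_1+O(\rho)$. It follows that $a_1=a_0+O(\rho)$ and, by \eqref{eq:coco}, that $\bg_0=\bg(0)+O(\rho)$. Thus
\begin{equation}\label{eq:init}
\rho_0=\|\nabla F(a_0)\|\lesssim\rho,\qquad\xi(0)=qa_0+E\bg(0)+O(\rho).
\end{equation}

Define $\hat{\bg}(t)=\int_t^{t+1}\bg$, so that $\partial\hat{\bg}=\Delta_1\bg$. By Lemma~\ref{le:ref}, $\hat{\bg}-\bg$ is small and uniformly $O(\rho)$. In discrete time it is zero. Set
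\[
\zeta=\xi-qa-E\hat{\bg}.
\]
Then $\zeta(0)=O(\rho)$ by \eqref{eq:init}, and \eqref{eq:E} gives
\begin{equation}\label{eq:res}
A\xi+B\nabla f(\bx)=A\zeta+B\tg+AE(\hat{\bg}-\bg)-cq\nabla F(a).
\end{equation}
Since $\partial a=-c\nabla F(a)-\iota c\Delta_1\nabla F(a)$, we obtain
\[
\partial\zeta=A\zeta+B\tg+AE(\hat{\bg}-\bg)+E_1\Delta_1\bg+d,\qquad E_1=\tfrac{\iota c}{n}q\one^\top-E.
\]
All entries of $\ell^\top B$ are nonzero, so there is a \emph{diagonal} matrix $\Lambda$ with $\ell^\top B\Lambda=\ell^\top E_1$. Therefore
\begin{equation}\label{eq:err}
\partial\zeta=A\zeta+B\bu+d_1,\qquad\bu=\tg+\Lambda\Delta_1\bg,
\end{equation}
where $d_1=d+AE(\hat{\bg}-\bg)+(E_1-B\Lambda)\Delta_1\bg$ is small and $\ell^\top d_1=0$. The output is
\begin{equation}\label{eq:out}
C\zeta=\tx-\tfrac1nb\one^\top\hat{\bg}=\tx+\tfrac1cb\,\Delta_1a+\text{(a small signal)},
\end{equation}
where we used $\one^\top\bg/n=\nabla F(a)$ and \eqref{eq:r2}. The first equality also shows that $C\zeta-\tx$ is uniformly $O(\rho)$.

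(ii) In this step, we bound the error independently of the horizon.

Fix $T\in\T$, and set $\tx$, $\tg$, and $\bu$ to zero outside $[0,T)$. This corresponds to taking $\bz=\bx$ on $[0,T)$ and $\bz=\one a$ elsewhere in Lemma~\ref{le:inc}, whose notation $\psi$ and $Q$ we use. Let
\[
U=\|\tg\|_2,\qquad Y=Y(T)=\rho+U+\sup_{0\le t\le T}\|\zeta(t)\|<\infty .
\]
Before truncation, $\tx$ is $O(Y)$ on $[0,T]$. Its derivative $\partial\tx=C(AP\zeta+B\bu+d_1)+b\Delta_1\nabla F(a)$ has $L^2$ norm $O(Y)$ on $[0,T)$, by \eqref{eq:l1}. Treating separately the two boundary sets, each of measure at most $|r|$, we get $\|\Delta_r\tx\|_2\le K(1+|r|)Y$ for the truncated signal. So Lemma~\ref{le:inc} applies with a constant multiple of $Y$.

We now bound $\mathcal I=\int_0^T\ip{\bu}{Z(C\zeta-\bu/M)}$ from below. By \eqref{eq:r2}, delaying $\Delta_1a$ changes it by a small signal. The same is true of deleting it on $[0,r_k)$, since it is uniformly $O(\rho)$. Hence \eqref{eq:err} and \eqref{eq:out} give, on $[0,T)$,
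\[
Z(C\zeta-\bu/M)=Z\psi+\tfrac{\mu_0}{c}b\,\Delta_1a+\text{(a small signal)}.
\]
Moreover, $\|Z\psi-\mu_0\tx\|_2\lesssim Y$ and $\Lambda\Delta_1\bg$ is small. Consequently,
\[
\mathcal I=\int\ip{\tg}{Z\psi}+\frac{\mu_0}{c}\int\ip{\tg}{b\Delta_1a}+\mu_0\int\ip{\Lambda\Delta_1\bg}{\tx}+\frac{\mu_0}{c}\int_0^T\ip{\Lambda\Delta_1\bg}{b\Delta_1a}+O(\rho Y).
\]
Since $\Lambda$ is diagonal, the second and third terms are bounded by \eqref{eq:orth}. The fourth term is $O(\rho^2)$ by \eqref{eq:r1}, whose integrands are nonnegative. For the first term, write $Z\psi=\mu_0\psi+\sum_{k\ge1}\mu_k(\psi-\psi(\cdot-r_k))$ and use \eqref{eq:inc}. For every $\varepsilon>0$, we obtain
\[
\mathcal I\ge\mu_0(Q-U^2/M)-\varepsilon Q-K_\varepsilon\rho Y .
\]
Take $\varepsilon=\min\{\mu_0,\varepsilon_0M/2\}$. Since $Q\ge U^2/M$ by \eqref{eq:coco},
\[
\mathcal I\ge-\tfrac12\varepsilon_0U^2-K\rho Y.
\]

On the other hand, $\|\bu\|_2^2\ge U^2-K\rho Y$ and $\|\bu\|_2+\|w\|\lesssim Y$. So \eqref{eq:l2} gives
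\[
\mathcal I\le-\varepsilon_0U^2-\frac{\mu_0n}{2c}\|w\|^2+K\rho Y.
\]
Thus $U^2+\|w\|^2\lesssim\rho Y$. Combining $\zeta=P\zeta+q\ell^\top\zeta$ with \eqref{eq:l1}, we also get $\|\zeta(T)\|^2\lesssim\rho Y(T)$. This holds for every horizon, and $Y$ is nondecreasing. Hence $Y(T)^2\lesssim\rho Y(T)$, that is,
\begin{equation}\label{eq:Y}
Y(T)\lesssim\rho\qquad\text{for all }T .
\end{equation}

(iii) In this step, we deduce the three estimates.

By \eqref{eq:Y} and \eqref{eq:out}, $\|x_i(t)-a(t)\|\lesssim\rho$ for all $t$. Together with Lemma~\ref{le:ref}, this proves \eqref{eq:track}. By \eqref{eq:Y}, \eqref{eq:l1}, and \eqref{eq:coco}, the first three terms on the right of \eqref{eq:res} are small and uniformly $O(\rho)$. Since $\|\nabla F(a)\|\lesssim\rho$ and $\delta$ is nonincreasing, \eqref{eq:mono} follows. Using \eqref{eq:r3}, we also obtain
\[
\int_0^t\sigma^2\lesssim\rho^2+F(a_0)-F(a(t)).
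\]
The difference $F(a_0)-F(a(t))$ is at most $F(a_0)-F^*$. By convexity, it is also at most $\rho_0\|a(t)-a_0\|\lesssim\rho\|\bar x(t)-\bar x(0)\|+\rho^2$. This proves \eqref{eq:energy}. \hfill$\square$

\section{Proof of Theorem~\ref{th:speed}}\label{ap:speed}

Averaging \eqref{eq:smooth} with $a'\in X^*\cap\Omega$ gives $\|\nabla F\|^2\le2M(F-F^*)$ on $\Omega$. So $\sqrt{F-F^*}$ is $\sqrt{M/2}$-Lipschitz there, and \eqref{eq:track} yields
\begin{equation}\label{eq:A}
\Big|\sqrt{F(x_i(t))-F^*}-\sqrt{F(S_{c(t-s)}\bar x(s))-F^*}\Big|\lesssim\rho(s).
\end{equation}
By \eqref{eq:mono}, $(t-s)\rho(t)^2\lesssim\int_s^t\rho^2$. Since $F(\bar x(s))-F^*\le\mathcal E(s)$, \eqref{eq:energy} gives
\begin{equation}\label{eq:B}
\rho(t)^2\lesssim\delta(s)^2+\frac{\rho(s)^2+\mathcal E(s)}{t-s},\qquad s<t.
\end{equation}

(i) Theorem~\ref{th:track} gives $\rho(t)+\dist(\bar x(t),X^*)\lesssim R$. By \eqref{eq:A} and \eqref{eq:flowrate},
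\begin{equation}\label{eq:C}
\mathcal E(t)\lesssim\frac{\dist(\bar x(s),X^*)^2}{t-s}+\rho(s)^2 .
\end{equation}
Taking $s=0$ shows that $\mathcal E(t)\lesssim R^2$ for $t\ge1$, which covers $1\le t<2$. For $t\ge2$ take $s=\lfloor t/2\rfloor$. Applying \eqref{eq:B}, \eqref{eq:C}, and \eqref{eq:B} in turn gives
\[
\rho(t)^2\lesssim R^2/t,\qquad\mathcal E(t)\lesssim R^2/t,\qquad\rho(t)^2\lesssim R^2/t^2 .
\]
The bound on the disagreement is \eqref{eq:track} with $s=t$. For each $s$, \eqref{eq:track} places all limit points of all agents within $K\rho(s)$ of the minimizer $\lim_\tau S_\tau\bar x(s)$. As $\rho(s)\to0$, the agents converge to one point of $X^*$. Then \eqref{eq:C} gives $\mathcal E(t)=o(1/t)$.

(ii) We may assume $\Gamma_k(x^\infty)<\infty$. Choose $\varepsilon$ with $\Phi_\varepsilon(\tau)=O(\tau^{-k})$. For large $s$ we have $\|\bar x(s)-x^\infty\|\le\varepsilon$. Suppose that $\rho^2=O(t^{-j})$ with $0\le j\le k$, and take $s=\lfloor t/2\rfloor$. Then \eqref{eq:A} gives $\mathcal E=O(t^{-j})$, and \eqref{eq:B} gives $\rho^2=o(t^{-k})+O(t^{-j-1})$. Starting from $j=0$, finitely many repetitions give $\rho^2=o(t^{-k})$. Now \eqref{eq:A} with $s=\lfloor\vartheta t\rfloor$ and $0<\vartheta<1$ yields
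\[
\limsup_{t\to\infty}(ct)^k\mathcal E(t)\le(1-\vartheta)^{-k}\limsup_{\tau\to\infty}\tau^k\Phi_\varepsilon(\tau).
\]
Let $\vartheta\downarrow0$ and $\varepsilon\downarrow0$.

(iii) With $E$ and $b$ from Appendix~\ref{ap:track}, the equilibrium is $\xi^*=qx^*+E\nabla f(\one x^*)$. If $\|\xi(0)-\xi^*\|\le\varepsilon'$, then $\rho(0)\lesssim\varepsilon'$, and \eqref{eq:track} gives $\|\bar x(t)-x^*\|\lesssim\varepsilon'$ for all $t$. When $\varepsilon'$ is a small enough multiple of $\varepsilon$, the argument of (ii) therefore applies with $x^*$ in place of $x^\infty$, uniformly over these initial states. This proves ``$\le$'' in \eqref{eq:equal}.

Conversely, suppose that $\limsup_t(ct)^k\Psi_\varepsilon(t)=\Gamma<\infty$. Given $a'$ with $\|a'-x^*\|\le\varepsilon'$, start the algorithm at $\xi(0)=qa'+E\nabla f(\one a')$. For small $\varepsilon'$, this state is within $\varepsilon$ of $\xi^*$. We have $\bx(0)=\one a'+b\nabla F(a')$, so $\bar x(0)=a'$, and \eqref{eq:E} gives $\rho(0)\lesssim\|\nabla F(a')\|$. By \eqref{eq:A},
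\[
\sqrt{F(S_{ct}a')-F^*}\le\sqrt{\Psi_\varepsilon(t)}+K\|\nabla F(a')\| .
\]
Take $a'=S_{\vartheta\tau}a$ with $\|a-x^*\|\le\varepsilon'$, and $t=\lfloor(1-\vartheta)\tau/c\rfloor$. Along the flow, $F$ decreases at the nonincreasing rate $\|\nabla F\|^2$. Hence $\|\nabla F(a')\|^2\le2\Phi_{\varepsilon'}(\vartheta\tau/2)/(\vartheta\tau)$, and
\[
\sqrt{\Phi_{\varepsilon'}(\tau)}\le\sqrt{\Psi_\varepsilon(t)}+K\sqrt{\Phi_{\varepsilon'}(\vartheta\tau/2)/(\vartheta\tau)} .
\]
Since $\Phi_{\varepsilon'}$ is bounded, finitely many applications give $\Phi_{\varepsilon'}=O(\tau^{-k})$. The last term is then $o(\tau^{-k/2})$, so $\Gamma_k(x^*)\le(1-\vartheta)^{-k}\Gamma$. Letting $\vartheta\downarrow0$ and $\varepsilon\downarrow0$ proves ``$\ge$''. \hfill$\square$

\section{Proof of Theorem~\ref{th:length}}\label{ap:length}

We restart the centralized flow each time the residual halves. Fix $T\in\T$ and put $t_0=0$. While $t_k<T$ and $\rho(t_k)>0$, let $t_{k+1}$ be the first time in $(t_k,T]$ at which $\rho\le\rho(t_k)/2$, or $T$ if there is none. In continuous time this is well defined because $\rho$ is continuous. If the sequence stops or accumulates before $T$, then $\rho$ vanishes at that time, and afterwards by \eqref{eq:mono}. So it suffices to sum over the intervals $[t_k,t_{k+1})$, for which $\sum_k\rho(t_k)\le2\rho(0)$.

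On such an interval $\sigma+\delta>\rho(t_k)/2$, so either $\sigma\le\delta$ or $\sigma>\rho(t_k)/4$. In both cases $\sigma\le\delta+4\sigma^2/\rho(t_k)$. By \eqref{eq:energy},
\[
\int_{t_k}^{t_{k+1}}\sigma\le\int_{t_k}^{t_{k+1}}\delta+K\rho(t_k)+K\|\bar x(t_{k+1})-\bar x(t_k)\| .
\]
By \eqref{eq:track}, $\bar x(t_{k+1})$ is within $K\rho(t_k)$ of $S_{c(t_{k+1}-t_k)}\bar x(t_k)$. Lemma~\ref{le:width} therefore gives
\[
\|\bar x(t_{k+1})-\bar x(t_k)\|\le\kappa_p\big(V(\bar x(t_k))-V(\bar x(t_{k+1}))\big)+(1+\kappa_p)K\rho(t_k).
\]
The values of $V$ telescope, and $0\le V\le\dist(\cdot,X^*)$. This bounds $\int_0^T\sigma$ as required, independently of $T$. Finally, $\|\partial\xi\|\le\sigma+\|d\|$, and the Cauchy--Schwarz inequality on unit intervals gives $\int_0^\infty\|d\|\le\sum_{j\ge0}\delta(j)\le\delta(0)+\int_0^\infty\delta$. \hfill$\square$

\section{Proof of Theorem~\ref{th:event}}\label{ap:event}

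The subspace $\sum_iv_i=0$ is invariant, and we take it as the state space for $\xi=(\bx,\by,\bv)$. We proceed in three steps.

(i) In this step, we prove boundedness, exclude Zeno behavior, and verify Assumption~\ref{as:cost}.

Fix $x^*\in X^*$ and $\kappa\in(\theta/\alpha,\gamma)$. Put $\tx=\bx-\one x^*$ and $\tilde{\bv}=\bv+\frac\alpha\theta\nabla f(\one x^*)$. We use the Lyapunov function of \cite{yi}, in which $L^\dagger$ is the pseudoinverse:
\[
V_1=\tfrac12\|\by\|^2+\kappa\ip{\tx}{\by}+\tfrac{\kappa\gamma}2\|\tx\|^2
+\tfrac{\alpha\beta}2\ip{\tx}{L\tx}+\theta\ip{\tilde{\bv}}{\tx}+\tfrac{\kappa\theta}{2\beta}\ip{\tilde{\bv}}{L^\dagger\tilde{\bv}}+\alpha\sum_iD_i(x_i,x^*).
\]
The first three terms are positive definite in $(\tx,\by)$. The next three are at least $\frac\theta{2\beta}(\kappa-\frac\theta\alpha)\ip{\tilde{\bv}}{L^\dagger\tilde{\bv}}$. When $\be=0$,
\[
\dot V_1=-(\gamma-\kappa)\|\by\|^2-\beta(\alpha\kappa-\theta)\ip{\tx}{L\tx}-\alpha\kappa\ip{\nabla f(\bx)-\nabla f(\one x^*)}{\tx}\le0 .
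\]
The communication error adds $d=(0,-\alpha\beta L\be,\beta L\be)$ to the dynamics. The derivatives of $V_1$ with respect to $\by$ and $\bv$ are linear in $(\tx,\by,\tilde{\bv})$. Hence $\dot V_1\le K\|\be\|\sqrt{V_1}$.

By \eqref{eq:thr}, $\|\be\|$ has an integrable upper bound, so the state is bounded on its interval of existence. In particular, the velocities are bounded. Since $\underline h$ has a positive minimum on each bounded interval, the inter-event times have a positive lower bound there. So there is no Zeno behavior, and the solution exists for all time. Also, \eqref{eq:thr} gives $\delta(t)=O(t^{1/2-\nu})$.

Let $\Omega$ be a closed ball centered at $x^*$ that contains all positions. Choose $M\ge2\max_i\max_\Omega\|\nabla f_i\|$ such that each $\nabla f_i$ is $M$-Lipschitz on the concentric ball whose radius is larger by one. For $a,a'\in\Omega$, let $g=\nabla f_i(a)-\nabla f_i(a')$. Then $a-g/M$ lies in the larger ball, and
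\[
0\le D_i(a-g/M,a')\le D_i(a,a')-\|g\|^2/(2M).
\]
This is \eqref{eq:smooth}. For globally Lipschitz gradients, the same inequality holds on $\R^p$.

(ii) In this step, we verify Assumption~\ref{as:exact}.

Diagonalize $L$ orthogonally. The consensus mode has eigenvalues $0$ and $-\gamma$. An eigenvalue $\lambda>0$ of $L$ contributes the roots of $s^3+\gamma s^2+\alpha\beta\lambda s+\theta\beta\lambda$, which is Hurwitz because $\theta<\alpha\gamma$. Take $q=(\one,0,0)$ and $\ell^\top\xi=\bar x+\bar y/\gamma$. Then $c=\alpha/\gamma$ and $\ell^\top d=0$. At any equilibrium $L\bx=0$, so the agents agree.

(iii) In this step, we verify Assumption~\ref{as:zf} for every $M$.

In the same basis, $G$ is diagonal with entries $\alpha/N_\lambda$, where
\[
N_\lambda(\omega)=\alpha\beta\lambda-\omega^2+\jj(\gamma\omega-\theta\beta\lambda/\omega),\qquad\lambda\ge0 .
\]
Since $\re[(1+\jj\omega/\gamma)\overline{N_\lambda}]=\beta\lambda(\alpha-\theta/\gamma)\ge0$, we have $\He[(1+\jj\omega/\gamma)G]\ge0$. Moreover, $K_0=\sup_{\omega\ne0}\omega^2\|G(\omega)\|$ is finite, because $G$ has relative degree two and its only pole on the imaginary axis is a simple pole at zero.

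For $r>0$, let $Z_r=1+(1-e^{-\jj\omega r})/(\gamma r)$. Then $\re Z_r\ge1$ and $|Z_r-1-\jj\omega/\gamma|\le r\omega^2/(2\gamma)$. Thus
\[
\He[Z_r(G+I/M)]\ge\Big(\frac1M-\frac{rK_0}{2\gamma}\Big)I,
\]
which is positive definite for small $r$. As $Z_r$ is a positive multiple of $1-e^{-\jj\omega r}/(1+\gamma r)$, Assumption~\ref{as:zf} holds.

Since $\nu>3/2$, the function $\delta$ is integrable and $O(1/t)$. The remaining claims follow from Theorems~\ref{th:track}--\ref{th:length}. \hfill$\square$

\end{document}
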